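\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\snr}{\mathit{snr}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\head}[1]{\vspace{0.1cm}\noindent{\bf #1}}
\newcommand{\pf}{\vspace{0.05cm}\noindent{\em Proof: }}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Fast Superposition Codes at Rates Near Capacity with a Limited Eavesdropping Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition coding is extended to the Gaussian channel with a jammer who knows the code and sees the whole codeword, through Gaussian noise, before acting. We assume that the jammer's power is below the mean squared error of its linear estimate of the codeword, and that its listening channel has less capacity than the jammed channel. Then deterministic polynomial-time codes, with no shared key, come within $O(\log\log n/\log n)$ of capacity. Their average error probability is exponentially small in $n/(\log n)^3$ for every jamming strategy. These are the orders that Barron and Joseph obtained without a jammer. With other base codes, the construction gives error exponentially small in $n$ at any fixed rate below capacity, or a gap $n^{-1/10}$ with vanishing error.
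\end{abstract}

\section{Introduction}

Superposition codes are shown here to remain fast and reliable near capacity when part of the noise is chosen by an adversary who knows the code and listens to the transmission. The adversary's power and hearing are limited by conditions (\ref{c1}) and (\ref{c2}) below.

We start from the code of Barron and Joseph \cite{BJ}. Its codewords are $X\beta\in\mathbb R^n$. The dictionary $X$ has independent standard normal entries, in $L$ sections of $B$ columns, and $\beta$ selects one column per section. Section $\ell$ has power proportional to $\max\{e^{-2\Cp_0(\ell-1)/L},cut\}$, where $\Cp_0$ is the Gaussian capacity, and the selected positions form a Reed--Solomon codeword. With $B$ of order $n$, their adaptive successive decoder takes polynomial time and has
\begin{equation}\label{bj}
\text{rate}\ \ge \Cp_0-K\frac{\log\log n}{\log n},\quad
\text{error}\ \le e^{-cn/(\log n)^3},
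\end{equation}
with the block error averaged over dictionary and message \cite[Theorem 3 and Section I]{BJ}. The underlying bounds are explicit, and $c,K$ can be taken uniform on compact ranges of positive signal-to-noise ratios. The analysis needs the noise to be independent of the dictionary and of the codeword.

We drop both independence assumptions. A codeword $x$ has $\|x\|^2\le nP$. The jammer and the receiver observe, respectively,
$$V=\sqrt\gamma\,x+\xi,\qquad Y=x+z(V)+\varepsilon .$$
Here $\xi\sim\Nor(0,I)$ and $\varepsilon\sim\Nor(0,\sigma^2I)$ are independent, $\gamma\ge0$ and $\sigma>0$. The strategy $z(\cdot)$ is any function with $\|z\|^2\le n\Lambda$, chosen with full knowledge of the encoder and decoder. Reliability is measured by $P_e$, the supremum over strategies of the block error probability for a uniform message. When $\gamma=0$ the code must work for every fixed vector $z$ of this power. When also $\Lambda=0$ the setting is that of \cite{BJ}.

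Put $\alpha=\gamma P/(1+\gamma P)$. The jammer's linear estimate of $x$ has mean squared error $(1-\alpha)P$ per coordinate, and its channel has capacity $\Cp_J=-\frac12\log(1-\alpha)$. Logarithms are natural. The first condition is
\begin{equation}\label{c1}
\Lambda<(1-\alpha)P .
\end{equation}
Define
\begin{equation}\label{rho}
\rho=\min_{|t|\le\sqrt{\alpha P\Lambda}}\ \frac{P+t}{\sqrt{P(P+2t+\Lambda+\sigma^2)}},
\end{equation}
and set $\snr=\rho^2/(1-\rho^2)$ and $\Cp=\frac12\log(1+\snr)$. The variable $t$ is the correlation the jammer can create between $z$ and $x$. The second condition is
\begin{equation}\label{c2}
\Cp_J<\Cp,\quad\text{equivalently}\quad \alpha<\rho^2 .
\end{equation}
Both hold if $\gamma=0$ and $\Lambda<P$. Since $\rho^2\ge1-(\Lambda+\sigma^2)/P$, both also hold if $\Lambda+\sigma^2<(1-\alpha)P$.

Under these two conditions $\Cp$ is the capacity. Theorem 7 gives deterministic polynomial-time codes with each of the following guarantees, the last two along a sequence of codelengths:
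\begin{itemize}
\item gap $O(\log\log n/\log n)$ from $\Cp$, and $P_e\le e^{-cn/(\log n)^3}$;
\item any fixed rate below $\Cp$, and $P_e$ exponentially small in $n$;
\item gap $n^{-1/10}$ from $\Cp$, and $P_e=O((\log n)/n)$.
\end{itemize}
The first is the whole of (\ref{bj}), now against every jamming strategy. If the inequality in (\ref{c1}) is strictly reversed, no code of any complexity is reliable at a rate above $\Cp_J$.

The gain over \cite{BJ} lies in the class of noise tolerated. We claim no better gap or exponent for purely Gaussian noise, and we do not treat $\Cp_J\ge\Cp$. The codes are specified by polynomially many real numbers, drawn at random once and then made public. Time is counted in real arithmetic, elementary functions and reductions modulo one. The degree of the polynomial depends on the channel.

The construction adds a low-power superposition codeword, the \emph{header}, to a rotated codeword of a base code. The header carries a \emph{seed}, which selects the base dictionary and the rotation from an exponentially large family. Header sections are small enough for the receiver to find the terms sent by thresholding, yet large enough to hide the seed from the jammer. Condition (\ref{c2}) makes room for both. Without the seed, the jammer cannot aim its noise at the base decoder. It can still forge headers, and a short check tag removes the forgeries.

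Later work on superposition codes includes the journal analysis \cite{JB} and message passing decoders \cite{RV,RHV}. Among other fast codes for Gaussian noise, concatenated lattice codes have error exponentially small in $n$ \cite{VK}, and polar codes have a polynomially small gap \cite{FT}. All these results concern a fixed memoryless channel.

For jammers with $\gamma=0$, the capacity is due to Hughes and Narayan \cite{HN} with a shared key, and to Csisz\'ar and Narayan \cite{CN} without one. Sarwate \cite{Sar} treated $\gamma>0$ with a key. The closest work is by Zhang, Vatedka, Jaggi and Sarwate \cite{ZVJS}, who found the keyless capacity for $\sigma=0$ in the region (\ref{c1}), using unstructured codebooks of exponential size. We know of no earlier keyless polynomial-time code reaching $\Cp$ when $\gamma$ and $\Lambda$ are both positive.

Several ideas are borrowed. Sending the key along with the message goes back to Ahlswede \cite{Ahl}. Guruswami and Smith \cite{GSm} made this efficient for binary channels, and Sarwate and Gastpar \cite{SG} used rotations as keys. Hiding by dummy randomness is Wyner's \cite{Wyn}, and Lemma 2 is a resolvability bound in the sense of \cite{HV}. Pruning a list by a tag follows Langberg \cite{Lan}, and our count of forgeries parallels the reverse list decoding of \cite{DJL,ZVJS}. Lemma 1 is the moment method of \cite{JOR}, used with limited independence as in \cite{CG}.

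\section{The Encoder and Decoder}

Assume (\ref{c1}) and (\ref{c2}). Choose $0<\eta<\rho/5$ and $0<\theta<1/3$ with
\begin{equation}\label{eta}
\alpha<(1-3\theta)(\rho-5\eta)^2 .
\end{equation}
Large constants $K_1,K_2,K_3,K_4$ are then chosen in that order, followed by a small $\phi_0$, and $n$ is taken large. The letters $c,K$ and the $O(\cdot)$ notation stand for positive constants depending only on $(P,\sigma,\Lambda,\gamma)$. Before Theorem 7 they do not depend on $K_3$ or $K_4$.

The header uses a fraction $\phi$ of the power, where $(\log n)/\sqrt n\le\phi\le\phi_0$. Set
$$P_0=(1-2\phi)P,\qquad \lambda=n\phi^2/K_4,\qquad k=2n^2 .$$

\head{Base Code:} A base code of rate $R$ consists of codewords $b_u\in\mathbb R^n$ indexed by $e^{nR}$ bit strings, a decoder $\Dec$, and a gain $a>0$. It may be random. It is generated from polynomially many uniform variables, and generation, encoding and decoding take polynomial time. Let $U$ be a uniform message. We say that the base code has \emph{defect} $\delta$ if the following hold.
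\begin{itemize}
\item[(i)] $a^2\|b_U\|^2/P_0$ is $\chi^2_n$ distributed, and $\|b_U\|^2\le n(\snr-K_3\phi)$ except with probability $\delta$.
\item[(ii)] $\Dec$ recovers $U$ from $b_U+\Nor(0,I)$ except with probability $\delta$.
\item[(iii)] Let $f$ be the density of $\sqrt\gamma\,a\,b_U+\xi$ given the code and gain, and let $q_0$ be the $\Nor(0,(1+\gamma P_0)I)$ density. Then $\E\int(f-e^{\lambda}q_0)_+\le\delta$.
\end{itemize}

\head{Header:} Let
\begin{align*}
T&=\lfloor \phi n/(K_1\log n)\rfloor, & \mu^2&=\phi n/T,\\
M&=\lceil e^{(\rho-5\eta)^2\mu^2/2}\rceil, & N_0&=\lceil 4n/(\eta\mu)^2\rceil .
\end{align*}
Let $\F$ be a prime field of size between $n$ and $2n$. The header dictionary has independent $\Nor(0,I)$ columns $H_{i,l,j}$, with section $i\le T$, label $l\in\F$ and dummy index $j\le M$. Its size is polynomial, since $K_1\log n\le\mu^2\le2K_1\log n$. Take $K_1$ so large that
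\begin{equation}\label{size}
T|\F|M\le e^{(\rho-4\eta)^2\mu^2/2},\qquad M^{\theta^2}\ge kn .
\end{equation}
A seed $s$ is a polynomial over $\F$ of degree at most $T^2/(8N_0)$. The set $\mathcal S$ of seeds satisfies
\begin{equation}\label{seeds}
\log|\mathcal S|\ge \frac{T^2}{8N_0}\log n\ge cn\phi^2 .
\end{equation}

\head{Encoding:} Each seed has its own data $\omega_s$, with independent parts: a base code $(b_{s,u},\Dec_s,a_s)$, a uniformly distributed orthogonal matrix $Q_s$, and dithers $G_{s,1},\ldots,G_{s,n}\sim\Nor(0,I/n)$. For $d\in\{1,\ldots,M\}^T$ form $x=g+h$, where
$$g=g_{s,u}=a_sQ_sb_{s,u},\qquad h=\sqrt{\frac{\phi P}{T}}\sum_{i=1}^TH_{i,s(i),d_i}.$$
Split $u=(u_1,u_2)$, where the tag $u_2$ has $\lceil2\lambda/\log2\rceil$ bits. The message is $w=(s,u_1)$. The remaining indices $(u_2,d)$ are given by a uniformly distributed variable $\zeta_w$, which is part of the code. If $\|x\|^2>nP$, the encoder sends zero instead.

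The header dictionary and the families $(\omega_s)$ and $(\zeta_w)$ are independent of each other. Each family is only $2k$-wise independent, which permits a short description. Number its members by integers $\iota$, and generate member $\iota$ from $\sum_{j<2k}\iota^j\,\Theta_j$ modulo one, where the $\Theta_j$ are independent and uniform on a torus of polynomial dimension. A nonsingular integer Vandermonde matrix preserves the uniform measure on the torus, so any $2k$ members are independent.

\head{First Step:} Say that a header column $H$ \emph{passes} if $H^TY/\|Y\|\ge\tau$, where $\tau=(\rho-3\eta)\mu$. Give up if $N_0$ or more columns pass. Otherwise list all seeds whose graph contains at least $T/2$ of the pairs $(i,l)$ of passing columns. The Guruswami--Sudan algorithm \cite{GSu} does this. Given at most $N_0$ points of $\F^2$, it finds in polynomial time all polynomials of degree at most $D$ through more than $\sqrt{DN_0}$ of them. Here $\sqrt{DN_0}<T/2$.

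\head{Second Step:} By a fixed rule, choose a plane $\Pi(Y)$ through the origin containing $Y$. In it choose $O(n^2)$ net points that cover the disc of radius $2\sqrt{n(1+\snr)}$ to within $1/(2\sqrt n)$. For each listed seed $s$, each net point $y$ and each $j\le n$, compute
$$u=\Dec_s(Q_s^Ty+G_{s,j}).$$
The search over the plane is used because the jammer controls the angle between $Y$ and $g$, whereas the base decoder is guaranteed only at its design noise level.

\head{Third Step:} Let $\Lambda'=(\Lambda+(1-\alpha)P)/2$. Let $\mathcal L(Y)$ be the set of pairs $(s,u)$ just computed that satisfy
$$\|g_{s,u}\|^2\le nP,\qquad \|Y-g_{s,u}\|^2\le n(\sigma^2+\Lambda').$$
This list has size at most $n^K$ and does not depend on $(\zeta_w)$. If exactly one listed pair has the tag prescribed by its own $\zeta_w$, output its message.

\section{Reliability}

We analyze the encoder without the replacement by zero, and account for that replacement in Theorem 6.

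Let $\mathcal Z$ be the set of points of $e^{-n}\mathbb Z^n$ of norm at most $2\sqrt{nP}$. Then $|\mathcal Z|\le e^k$. Rounding $z$ toward zero to a point of $\mathcal Z$ changes the law of $z+\varepsilon$ by at most $\sqrt ne^{-n}/\sigma$ in total variation. This is negligible in every bound below. So we take $z\in\mathcal Z$ with $\|z\|^2\le n\Lambda$, and round the centers $m$ below in the same way.

Define three families of events, where $s,u,g,x$ refer to what was sent.
\begin{itemize}
\item $\mathcal G_z$: fewer than $T/2$ of the header columns sent pass, or $\|Y-g\|^2>n(\sigma^2+\Lambda')$, or $\cos\angle(g,Y)<\rho-K_2\phi$.
\item $\mathcal E_z$: $\mathcal G_z$ occurs, or the second step, run with the true seed, never returns $u$.
\item $\mathcal F_m$, for $m\in\mathcal Z$: $\|x+\varepsilon-m\|^2\le n(\sigma^2+\Lambda')$.
\end{itemize}
Write $p(v,\mathcal E_z)$ for the density of $V$ at $v$ times the conditional probability of $\mathcal E_z$, with the public part of the code held fixed. The \emph{worst-case probability} of $\mathcal E$ is $\int\max_zp(v,\mathcal E_z)\,dv$, and likewise for $\mathcal G$ and $\mathcal F$.

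The code is made public in three stages. In Experiment 1, the indices $s,u,d$ are independent and uniform, the header dictionary is public, and $\omega_s$ is drawn afresh and hidden from the jammer. In Experiment 2 all the $\omega_s$ are public too. The actual code also publishes $(\zeta_w)$. Each stage uses the following lemma.

\head{Lemma 1:} Consider at most $e^k$ finite sums $S_z$ of non-negative terms. Each term is a function of some underlying random variables, and the variables involved in any $k$ terms of a sum are independent. Suppose that, under full independence, $\E[S_z\mid J]\le\Gamma$ whenever $J$ is the set of variables involved in fewer than $k$ terms, whatever their values. Then $\E\max_zS_z\le e\,\Gamma$.

\pf Expanding $S_z^k$ shows that its mean is the same as under full independence. In the expansion, condition on the variables of the first $k-1$ factors and sum over the last factor. This gives $\E S_z^k\le\Gamma\,\E S_z^{k-1}$, and repeating gives $\E S_z^k\le\Gamma^k$. Finally $\E\max_zS_z\le(\sum_z\E S_z^k)^{1/k}\le e\,\Gamma$. \done

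\vspace{0.1cm}
The next lemma limits what the jammer learns from a superposition codeword.

\head{Lemma 2:} Let $V$ be a fixed linear combination of independent $\Nor(0,I)$ vectors $X_1,\ldots,X_L$, plus independent white Gaussian noise. Let $q$ be its density. For $A\subset\{1,\ldots,L\}$ let $p_A$ be its density given $X_A$, and let $I_A=I(X_A;V)$. Suppose $I_A\le(1-3\vartheta)\,b|A|$ for all $A$, where $0<\vartheta<1/3$ and $b>0$. Put $\Xi=(1+e^{-\vartheta^2b})^L$ and let $r>0$.

(a) Except with probability $\Xi e^{-\vartheta r}$,
\begin{equation}\label{typ}
p_A(V)\le q(V)\,e^{r+(1-\vartheta)b|A|}\quad\text{for all }A.
\end{equation}

(b) Suppose the $X_\ell$ are selected, one per section, from an independent standard normal dictionary. Suppose any prescribed selection in the sections $A$ has probability at most $e^{-b|A|}$. Then the density $f$ of $V$ given the dictionary satisfies $\E\int(f-e^{2r}q)_+\le2\,\Xi e^{-\vartheta r}$.

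\pf The information density of two normal scalars with correlation $\varrho$ is distributed as $-\frac12\log(1-\varrho^2)+\frac\varrho2(Z_1^2-Z_2^2)$, with $Z_1,Z_2$ independent standard normal. Also $-\log(1-\vartheta^2\varrho^2)\le-\vartheta^2\log(1-\varrho^2)$ by convexity. Multiplying over the coordinates gives
\begin{equation}\label{mgf}
\E\,(p_A(V)/q(V))^\vartheta\le e^{\vartheta(1+\vartheta)I_A}.
\end{equation}
Since $(1+\vartheta)(1-3\vartheta)\le1-2\vartheta$, Markov's inequality shows that (\ref{typ}) fails at a given $A$ with probability at most $e^{-\vartheta r-\vartheta^2b|A|}$. Summing over $A$ proves (a).

For (b), condition on the selection, its columns and $V$, and suppose (\ref{typ}) holds. Another selection, agreeing with the true one exactly on $A$, has expected likelihood $p_A(V)$. So the conditional mean of $f(V)$ is at most $\sum_Ae^{-b|A|}p_A(V)\le\Xi e^rq(V)$. Hence $f(V)>e^{2r}q(V)$ has probability at most $\Xi e^{-\vartheta r}+\Xi e^{-r}$. This probability bounds the expected integral. \done

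\vspace{0.1cm}
Apply this to the header in Experiment 1. There $g\sim\Nor(0,P_0I)$, by (i) and the rotation. From now on $q$ is the $\Nor(0,(1+\gamma(1-\phi)P)I)$ density. A set $A$ of header sections has
$$I_A=-\frac n2\log\Big(1-\frac{\gamma P\mu^2|A|/n}{1+\gamma(1-\phi)P}\Big)\le\frac{\alpha\mu^2|A|}{2}(1+K\phi).$$
By (\ref{eta}), Lemma 2 applies with $\vartheta=\theta$ and $b=\log M$ once $\phi_0$ is small. By (\ref{size}), $\Xi\le2$. For the header we take $r=2\lambda/\theta$. Write $h_A$ for the part of $h$ from the sections in $A$.

\head{Lemma 3:} Let $g\sim\Nor(0,P_0I)$ and the $T$ standard normal columns of $h$ be independent. Let $|A|\le\phi T$. Condition on the columns in $A$ and on $V=v$, where
\begin{equation}\label{norms}
\|h_A\|^2\le\frac{4n\phi P|A|}{T},\qquad
\Big|\frac{\|v\|^2}{n(1+\gamma P)}-1\Big|\le5\phi .
\end{equation}
If $K_2$ is large enough, each $\mathcal G_z$ and each $\mathcal F_m$ has conditional probability at most $Ke^{-n\phi^2}$.

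\pf Here $\|h_A\|=O(\phi\sqrt n)$. Before conditioning on $V$, the vector $x-h_A$ is $\Nor(0,P_AI)$ with $P_0\le P_A\le P$. After conditioning, $(g,x)$ is normal and independent across coordinates. Both mean vectors are within $O(\phi\sqrt n)$ of $\bar x=\sqrt\gamma Pv/(1+\gamma P)$. The two variances and the covariance are $(1-\alpha)P+O(\phi)$ per coordinate.

We have $\|\bar x\|^2=n\alpha P+O(n\phi)$. So $t=\bar x^Tz/n$ satisfies $|t|\le\sqrt{\alpha P\Lambda}+O(\phi)$. By Bernstein's inequality, except with probability $Ke^{-n\phi^2}$, all inner products among $g,x,z,\varepsilon$ are within $O(n\phi)$ of their means. Then, up to errors $O(n\phi)$,
\begin{align*}
\|g\|^2&=nP, & g^TY&=x^TY=n(P+t),\\
\|Y-g\|^2&\le n(\Lambda+\sigma^2), & \|Y\|^2&\le n(P+2t+\Lambda+\sigma^2).
\end{align*}
By (\ref{c1}), $\sqrt{\alpha P\Lambda}\le P/2$ and $\Lambda<\Lambda'$. With (\ref{rho}), these estimates exclude the last two alternatives in $\mathcal G_z$. They also give
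\begin{equation}\label{corr}
(x-h_A)^TY/\|Y\|\ge(\rho-2\eta)\sqrt{nP}.
\end{equation}

For $i\notin A$, write the column sent in section $i$ as
$$H_i=\frac{\mu\sqrt{P/n}}{P_A}\,(x-h_A)+\tilde H_i .$$
The residuals $\tilde H_i$ are jointly normal, centered, with covariance at most the identity, and independent of $(x,V,Y)$. Under (\ref{corr}), column $i$ passes unless $Z_i=\tilde H_i^TY/\|Y\|<-\eta\mu$. If fewer than $T/2$ columns pass, this happens on some set of $j\ge T/4$ sections. The sum of the $Z_i$ over a given such set has variance at most $j$. So the probability is at most $2^Te^{-\eta^2\mu^2T/8}\le e^{-cn\phi}$, which is below $e^{-n\phi^2}$.

Finally, $x+\varepsilon$ is conditionally white Gaussian, with variance exceeding $\sigma^2+\Lambda'$ by a constant. A ball has the most probability when centered at the mean. So $\mathcal F_m$ has probability at most $e^{-cn}$. \done

\head{Lemma 4:} In Experiment 1, the worst-case probabilities of $\mathcal E$ and $\mathcal F$ have expectation at most $K(\delta+e^{-\lambda})$.

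\pf We first treat $\mathcal G$; the proof for $\mathcal F$ is the same. Reveal $s$ to the jammer, which only helps it. Call the columns sent and $v$ \emph{typical} if (\ref{typ}) and (\ref{norms}) hold for every $A$. By Lemma 2(a) and chi-square tail bounds, atypicality has probability at most
$$2e^{-\theta r}+2^Te^{-n/2}+2e^{-n\phi^2}\le Ke^{-\lambda},$$
and it does not involve $z$.

Fix $v$. The typical part of $p(v,\mathcal G_z)$ is an average over $d$ of terms, each a function of the $T$ columns that $d$ selects. Fix the columns of fewer than $k$ terms. The fraction of $d$ that use fixed columns in exactly the sections $A$ is at most $(k/M)^{|A|}$. For such $d$, average over the other columns. The result is zero if (\ref{typ}) or (\ref{norms}) fails at $A$. Otherwise it is at most $p_A(v)$ times the probability of $\mathcal G_z$ given $v$ and the columns in $A$. So Lemma 1 applies with
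$$\Gamma=q(v)\,e^r\sum_A(kM^{-\theta})^{|A|}\,\pi_A .$$
Here $\pi_A=Ke^{-n\phi^2}$ for $|A|\le\phi T$, by Lemma 3, and $\pi_A=1$ otherwise. In the latter case $M^{-\theta|A|/2}\le e^{-cn\phi^2}$. By (\ref{size}), $\sum_A(kM^{-\theta/2})^{|A|}\le(1+1/n)^T\le e$. Hence $\Gamma\le Kq(v)e^{r-cn\phi^2}\le Kq(v)e^{-\lambda}$ for large $K_4$. Integrating over $v$ gives the bound for $\mathcal G$ and $\mathcal F$.

It remains to bound the probability of $\mathcal E\setminus\mathcal G$, for any fixed header dictionary and strategy. Drop the subscript $s$. Given the base code and $U$, let $\psi(y)$ be the probability that $\Dec(y+\Nor(0,I/n))\ne U$. Introduce $y^0=b_U+\Nor(0,(1-1/n)I)$, with fresh noise. By (ii), $\psi(y^0)>1/4$ with probability at most $4\delta$.

Let $\Theta$ be the angle between $y^0$ and $b_U$. By (i), except with probability $\delta+Ke^{-n\phi^2}$, we have $\|y^0\|\le2\sqrt{n(1+\snr)}$ and
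$$|\cot\Theta|\le\frac{\sqrt{\snr-K_3\phi}+K\phi}{1-K\phi}.$$
For large $K_3$ this gives $|\cos\Theta|\le\rho-K_2\phi$. Suppose also that $\mathcal G$ does not occur. The circle of radius $\|y^0\|$ in $\Pi(Y)$ contains the directions $Y$ and $-Y$. By continuity it contains a point at angle $\Theta$ to $g$. Let $y^*$ be the first such point, starting from the direction $Y$.

Condition on the base code, $U$, $g$, $Y$, $\|y^0\|$ and $\Theta$. The vector $Y$ depends on $Q$ only through $g$, so $Q$ is uniform subject to $aQb_U=g$. Thus $Q^Ty^*$ is uniform among vectors of norm $\|y^0\|$ at angle $\Theta$ to $b_U$. So is $y^0$. Therefore the probability that $y^*$ exists and $\psi(Q^Ty^*)>1/4$ is at most $4\delta$.

Some net point $y$ lies within $1/(2\sqrt n)$ of $y^*$. A shift of this size moves $\Nor(0,I/n)$ by less than $1/4$ in total variation. So outside the events already counted, $\psi(Q^Ty)\le1/2$. The $n$ independent dithers then all fail with probability at most $2^{-n}$. \done

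\head{Lemma 5:} The conclusion of Lemma 4 also holds in Experiment 2.

\pf Let $p_s$ be the density of $V$ given $s$ and the public data. It is the rotated density $f$ of (iii), convolved with the law of $\sqrt\gamma h$. By (iii), it is at most $e^\lambda$ times the corresponding density in Experiment 1, apart from expected mass $\delta$. Applying Lemma 2(b) to that density gives
$$\E\int(p_s-e^{\lambda+2r}q)_+\le\delta+4e^{\lambda-\theta r}=\delta+4e^{-\lambda}.$$
At this cost, replace $p_s$ by $\min\{p_s,e^{\lambda+2r}q\}$.

Fix $v$ and the header dictionary. The truncated $p(v,\mathcal E_z)$ is a sum over seeds. The term for $s$ depends only on $\omega_s$, and is at most $e^{\lambda+2r}q(v)/|\mathcal S|$. The sum has mean at most $p^{(1)}(v,\mathcal E_z)$, its value in Experiment 1. So Lemma 1 applies with
$$\Gamma=\max_zp^{(1)}(v,\mathcal E_z)+k\,e^{\lambda+2r}q(v)/|\mathcal S| .$$
By (\ref{seeds}), the last term is at most $e^{-\lambda}q(v)$ for large $K_4$. Integrate and use Lemma 4. The proof for $\mathcal F$ is the same. \done

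\head{Theorem 6:} Assume (\ref{c1}) and (\ref{c2}), let $n$ be large, and let $(\log n)/\sqrt n\le\phi\le\phi_0$. Take a base code of rate $R\ge(\Cp+\Cp_J)/2$ and defect $\delta$. The code of Section II has rate at least $R$, meets the power constraint, and is encoded and decoded in polynomial time. Averaged over its construction,
$$\E P_e\le Kn^2\big(\delta+e^{-n\phi^2/K_4}\big).$$

\pf By (\ref{seeds}) the seed is longer than the tag, so the number of messages is $W\ge e^{nR}$. We first set aside three contributions that do not involve the strategy.

Averaged over the construction, $g$ and $x$ are white Gaussian with variances at most $(1-\phi)P$. So one of them has squared norm above $nP$ with probability at most $2e^{-cn\phi^2}$. This covers the replacement by zero.

Next, if $N_0$ header columns pass for some $Y$, their sum has norm at least $N_0\tau$. Since $\sqrt n\le\eta\mu\sqrt{N_0}/2$, this has probability at most $\exp\{-N_0(\rho-3.5\eta)^2\mu^2/2\}$ for a given set of columns. By (\ref{size}) and a union bound, except for dictionaries of probability $e^{-cn}$, the first step never gives up.

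Last, truncate the density of $V$ given $x$ at $e^{n(3\Cp_J+\Cp)/4}q$. Since $I(x;V)\le n\Cp_J$, inequality (\ref{mgf}) with a small exponent shows that the expected mass lost is at most $e^{-cn}$. Let $\tilde p_w(v)$ be the truncated density for message $w$, divided by $W$. Then $\tilde p_w(v)\le e^{-cn}q(v)$.

Apart from these contributions, an error requires that $\mathcal E_z$ occurs or that another message appears in $\mathcal L(Y)$ with its prescribed tag. Fix $v$, the header dictionary and $(\omega_s)$. The remaining error density is at most
$$S_z=\sum_w\tilde p_w(v)\Big[\Pr(\mathcal E_z\mid w)+\sum_{w'\ne w}\Pr(w'\text{ appears}\mid w)\Big],$$
with probabilities taken over $\varepsilon$. After expansion, each term depends on $\zeta_w$ or on $(\zeta_w,\zeta_{w'})$. Fix $\zeta$ on a set $J$ of fewer than $2k$ messages, and write $p^{(2)}$ for densities in Experiment 2. The conditional mean of $S_z$ has four parts.
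\begin{itemize}
\item Terms with $w\in J$ total at most $2k(1+n^K)e^{-cn}q(v)$, by the bound on the list size.
\item The $\mathcal E_z$ terms with $w\notin J$ total at most $p^{(2)}(v,\mathcal E_z)$.
\item Terms with $w,w'\notin J$ total at most $n^Ke^{-2\lambda}p^{(2)}(v)$, because the tag of $w'$ is uniform and independent of the list.
\item For $w'\in J$, the vector $g'$ of $w'$ is fixed. It appears only if $\|g'\|^2\le nP$ and $\mathcal F_m$ occurs with $m=g'-z$, and then $\|m\|\le2\sqrt{nP}$. So terms with $w\notin J$, $w'\in J$ total at most $2k\max_mp^{(2)}(v,\mathcal F_m)$, up to the rounding of $m$.
\end{itemize}
Apply Lemma 1, integrate over $v$, and use Lemma 5. Since $\lambda\ge(\log n)^2/K_4$, we have $n^K\le e^\lambda$, and the bound follows. \done

\vspace{0.1cm}
The main result follows by checking (i)--(iii) for known Gaussian codes.

\head{Theorem 7:} Suppose $\sigma>0$, $\Lambda<(1-\alpha)P$ and $\Cp_J<\Cp$. There are deterministic codes of power at most $P$, with polynomial-size descriptions and polynomial-time encoding and decoding, as follows.

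(a) For every large $n$, a superposition code has
$$\text{rate}\ \ge\Cp-K\frac{\log\log n}{\log n},\qquad P_e\le e^{-cn/(\log n)^3}.$$

(b) For each $R<\Cp$ there is $c_R>0$ such that, for infinitely many $n$, a code has rate at least $R$ and $P_e\le e^{-c_Rn}$.

(c) For infinitely many $n$, a code has rate at least $\Cp-n^{-1/10}$ and $P_e\le K(\log n)/n$.

\pf For (a), take $\phi=1/\log n$. Use the code of \cite{BJ} designed for unit noise and power $\snr_0=\snr-(K_3+1)\phi$, with gain $a^2=P_0/\snr_0$. Its capacity is $\Cp_0=\Cp-O(\phi)$. Its codeword is $\Nor(0,\snr_0I)$, which gives (i) with exceptional probability $e^{-cn\phi^2}$. Its rate $R$ and property (ii) are given by (\ref{bj}).

For (iii), put $\nu=1-e^{-2\Cp_0}$. Without leveling, the strongest $|A|$ sections hold a fraction $(1-e^{-2\Cp_0|A|/L})/\nu$ of the power. Leveling multiplies the weights by a non-decreasing function of $\ell$, so it cannot raise this fraction. Since $\nu\to\rho^2>\alpha$, convexity bounds the jammer's information by
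$$I_A\le-\frac n2\log\Big(1-\frac\alpha\nu\big(1-e^{-2\Cp_0|A|/L}\big)\Big)\le\frac\alpha\nu\,\frac{n\Cp_0}{L}\,|A| .$$
If the Reed--Solomon code has dimension $L'$, prescribed symbols on $A$ have probability at most $B^{-\min\{|A|,L'\}}\le e^{-b|A|}$, with $b=nR/L$. As $R/\Cp_0\to1$, Lemma 2 applies with a fixed $\vartheta>0$. Also $b\ge c\log n$, so $\Xi\le\exp(n^{1-c})$. Lemma 2(b) with $r=\lambda/2$ gives (iii) with bound $e^{-cn/(\log n)^2}$. Theorem 6 now yields (a), on fixing a draw of the code that is no worse than average.

For (b) and (c), let $\Delta\ge n^{-1/2}$ be small and put $\snr_0=\snr-K_3\phi$. Take any polynomial-time code for unit Gaussian noise with power at most $\snr_0$, rate at least $\frac12\log(1+\snr_0)-\Delta$, and error $\delta_0$. We may assume $\|b_u\|^2=n\,\snr_0$, by adding one coordinate. We may assume the number of messages is a power of two, by keeping at least half of them. These changes cost $O(1/n)$ in rate and a factor two in error. Draw $a^2=P_0\chi_n^2/(n\,\snr_0)$ independently. Then (i) and (ii) hold, and we check (iii).

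Let $f_\varsigma$ be the density of $\sqrt{\varsigma/\snr_0}\,b_U+\xi$, and let $\bar q_\varsigma$ be the $\Nor(0,(1+\varsigma)I)$ density. At $\varsigma=\snr_0$, discard decoding errors. Also discard outputs where the likelihood of the true codeword, divided by $\bar q_\varsigma$, exceeds $(1+\varsigma)^{n/2}e^{n\Delta}$. The mass discarded is at most $\delta_0+Ke^{-cn\Delta^2}$. At each output only one message remains, so the rest of $f_\varsigma$ is at most $e^{2n\Delta}\bar q_\varsigma$. Rescaling and adding noise carries both densities to any smaller $\varsigma$, so the same domination holds there.

The jammer has $\varsigma=\gamma P_0\chi^2_n/n$. Except with probability $Ke^{-cn\Delta^2}$, this is within $O(\Delta)$ of $\gamma P_0$, and hence below $\snr_0$ by (\ref{c2}). Then $\bar q_\varsigma\le e^{Kn\Delta}q_0$ on $\|v\|^2\le2n(1+\varsigma)$, a set whose complement has $\bar q_\varsigma$-mass $e^{-cn}$. Thus (iii) holds once $\lambda\ge Kn\Delta$, that is, for $\phi$ a suitable constant times $\sqrt\Delta$. Theorem 6 gives
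\begin{equation}\label{generic}
\text{rate}\ \ge\Cp-K\sqrt\Delta,\qquad P_e\le Kn^2(\delta_0+e^{-cn\Delta^2}).
\end{equation}

For each fixed power and fixed $\Delta>0$, \cite[Theorem 2]{VK} provides a sequence of such codes with $\delta_0$ exponentially small in $n$. This proves (b).

For (c), take lengths that are powers of two. Fong and Tan \cite[Lemma 6]{FT} give a constellation of Gaussian quantiles, of power at most $\snr$, whose mutual information is within $O(n^{-1/4.714}\log n)$ of capacity. For this constellation or any multiple of it, \cite[Proposition 5]{FT} gives a polar code with error $O(n^{-3}\log n)$. Its rate is within $O(n^{-1/4.714}\log n)$ of the mutual information, with a universal constant. Its symbols are independent when the frozen bits are random.

Scale the nominal power down to $\snr_0-n^{-1/4}$. This does not increase the loss from capacity, because the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error \cite{GSV}, which is largest for Gaussian input. The symbols are $O(\sqrt{\log n})$, so by Hoeffding's inequality a codeword exceeds power $\snr_0$ with probability $o(n^{-3})$. Replace such codewords by zero and fix the frozen bits. Now (\ref{generic}) with $\Delta=Kn^{-1/4.714}\log n$ proves (c). \done

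\vspace{0.1cm}
The rate $\Cp$ cannot be exceeded, by the attack of \cite{Sar}. The jammer sends a multiple of $V$ plus independent Gaussian noise, with total power just below $\Lambda$. This meets its power constraint with probability tending to one. It creates an ordinary Gaussian channel, whose capacity can be brought arbitrarily close to $\Cp$ by (\ref{rho}).

The threshold in (\ref{c1}) cannot be raised either, by a symmetrization in the manner of \cite{CN}. Suppose $\Lambda>(1-\alpha)P$ and the rate is fixed above $\Cp_J$. The jammer draws a message $w'$ from its posterior and sends $x_{w'}-\E[x|V]$ when its power allows. This vector has mean squared norm at most $n(1-\alpha)P$. By Markov's and Jensen's inequalities, it is admissible for both $w'$ and the true $w$ with probability at least $(1-(1-\alpha)P/\Lambda)^2$. On that event $Y$ is symmetric in $w$ and $w'$. The strong converse for the jammer's channel gives $w'\ne w$ with probability tending to one. So the error probability stays bounded away from zero.

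\end{document}
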